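# Imputing Categorical Attributes via Distance Likelihood with Square-Root Enumeration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Song and Sun (KDD 2020) impute a tuple by maximizing the likelihood of its distances to the $\kappa$ best-fitting of $n$ complete tuples. With $u$ incomplete attributes, the values in the relation form up to $n^u$ combinations, which their algorithm avoids by treating each attribute separately. We ask how much of this enumeration is necessary, for constant $u\ge3$.

When the incomplete attributes are categorical, so that their distances depend only on equality, we prove three results.

1. A randomized algorithm finds the optimum in time $\tilde O(n^{u/2})$ for constant $\kappa$, and $\tilde O(n^{u/2+1})$ for every $\kappa$.
2. The loss, a shifted negative log likelihood, can be approximated within $1+\varepsilon$ in time $\tilde O(\kappa^4\varepsilon^{-1}n^{\omega u/6+3})$, where $\omega$ is the matrix multiplication exponent.
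3. An exact algorithm with exponent below $u/2$ would refute the min-weight clique hypothesis. Any finite ratio with exponent below $\omega u/6$ would refute the clique hypothesis.

For constant $\kappa$, we also give reductions back to the clique problems. In contrast, for strings under edit distance, the Strong Exponential Time Hypothesis rules out every exponent below $u$.

**Keywords:** Data Imputation; Distance Likelihood; Fine-Grained Complexity

## 1 INTRODUCTION

Several values of a tuple are often missing together, and they should be filled in consistently. Distance likelihood maximization [1] equips every complete tuple with regression models on distances. It then selects the imputation that best fits the models of $\kappa$ tuples. Song and Sun prove this problem NP-hard, and propose an approximation that scores each incomplete attribute on its own.

### 1.1 Challenges

Their results leave two questions open when the relation is large and few attributes are missing.

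(1) *What does the optimum cost?* Trying all combinations of the values in the relation takes $O(n^{u+1})$ time. NP-hardness does not tell us whether this exponent can be reduced.

(2) *What does a consistent imputation cost?* The approximation ratio in [1, Proposition 4] is formed from the extreme likelihoods that the models allow. It does not ensure that a perfect fit is found when one exists.

**Example 1.** Suppose that $A,B,C$ are missing, with candidates $\{a_1,a_2\}$, $\{b_1\}$ and $\{c_1,c_2\}$. Let $\kappa=3$, and let $\bot$ denote a value that is not a candidate.

| | $A$ | $B$ | $C$ |
|---|---|---|---|
| $t_1$ | $a_1$ | $b_1$ | $\bot$ |
| $t_2$ | $a_1$ | $\bot$ | $c_1$ |
| $t_3$ | $\bot$ | $b_1$ | $c_1$ |
| $t_4$ | $a_2$ | $b_1$ | $\bot$ |
| $t_5$ | $a_2$ | $\bot$ | $c_2$ |

Distances are 0 or 1, and every model predicts $\Delta_A+\Delta_B+\Delta_C=1$. The imputation $(a_1,b_1,c_1)$ fits $t_1,t_2,t_3$ perfectly. Scored on its own, $a_2$ ties with $a_1$, because each of $t_3,t_4,t_5$ can be fitted. However, $t_3$ needs $c_1$ while $t_5$ needs $c_2$, and no imputation containing $a_2$ is perfect.

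### 1.2 Proposal

A categorical attribute has at most $\sqrt n$ values that occur more than $\sqrt n$ times. Every other value co-occurs with only $O(\sqrt n)$ values. This suggests a cost of $\sqrt n$ per attribute.

There are two obstacles. A tuple may reward or penalize any pattern of matches. Moreover, selecting the best $\kappa$ tuples couples values that never occur together. For exact imputation, we overcome both by random separation and dynamic programming. For approximation, we factor a generating function into sparse terms and reduce each term to a clique problem.

### 1.3 Contribution

(1) We reduce clique problems to categorical imputation, with all tuples sharing the same linear models (Theorem 1). For strings, we obtain the full enumeration exponent $u$ under SETH (Proposition 2).

(2) We solve categorical imputation exactly with about the square root of the enumeration (Theorems 4 and 5).

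(3) We give a $(1+\varepsilon)$-approximation whose exponent is optimal up to an additive constant under the clique hypothesis (Theorem 7).

(4) For constant $\kappa$, we show that faster clique algorithms transfer back to categorical imputation, down to exponent $1/3$ per attribute (Theorem 8).

**Table 1: Exponents of $n$ for constant $u\ge3$**

| Attributes | Guarantee | Upper bound | Conditional lower bound |
|---|---|---|---|
| categorical | exact, constant $\kappa\ge\binom u2$ | $u/2$ | $u/2$ at $\kappa=\binom u2$ |
| categorical | exact, any $\kappa$ | $u/2+1$ | $u/2$ |
| categorical | ratio $1+\varepsilon$, any $\kappa$ | $\omega u/6+O(1)$ | $\omega u/6$ |
| strings | finite ratio | $u+1$ (enumeration) | $u$ |

## 2 LIKELIHOOD ON MATCH SETS

### 2.1 Distance Likelihood

We recall the setting of [1]. The relation $r=\{t_1,\dots,t_n\}$ has $m$ attributes with metrics $\Delta_p\le1$. For each tuple $t_i$ and attribute $A_p$, a given model with variance $\sigma_{ip}^2$ predicts $\Delta_p(t,t_i)$ from the distances on the other attributes. Writing $e_{ip}(t)$ for its residual,

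$$\mathcal L(t\mid t_i)=\sum_{p=1}^m\Big(-\frac{\log(2\pi\sigma_{ip}^2)}2-\frac{e_{ip}(t)^2}{2\sigma_{ip}^2}\Big).$$

The distance likelihood $\mathcal L(t\mid r)$ is the sum of the $\kappa$ largest of these $n$ numbers.

Let $\beta=\max_{i,p}\big(-\frac12\log(2\pi\sigma_{ip}^2)\big)$, as in [1]. The *loss* of $t$ on $t_i$ is $m\beta-\mathcal L(t\mid t_i)\ge0$. With a common variance $\sigma^2$, it equals $\sum_p e_{ip}(t)^2/(2\sigma^2)$.

### 2.2 Match Sets

Let $U$ be the set of $u$ incomplete attributes of a tuple $t_0$. An *imputation* $v$ assigns a candidate to each of them.

An attribute is *categorical* if all pairs of distinct values have the same distance. We take this distance to be 1 in the lower bounds. Except in Proposition 2, all attributes of $U$ are categorical. The complete attributes may have any type.

The loss on $t_i$ then depends only on the *match set*

$$S_i(v)=\{q\in U: v[q]=t_i[q]\}.$$

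Denote this loss by $\ell_i(S_i(v))$. Candidates that do not occur in their column of $r$ are interchangeable, so we keep at most one of them. Each attribute then has at most $n+1$ candidates.

The table of all $2^un$ numbers $\ell_i(S)$ takes $O(nm)$ model evaluations to compute. Our running times exclude this preprocessing and count arithmetic on losses at unit cost. The algorithms work for every nonnegative table, and hence for nonlinear models too.

Throughout, $u$ is a constant and $\tilde O$ hides logarithmic factors. Randomized algorithms succeed with high probability.

## 3 HARDNESS OF JOINT IMPUTATION

### 3.1 Problem Statement

Let $\mathrm{loss}(v)$ be the sum of the $\kappa$ smallest losses of $v$. It equals $\kappa m\beta$ minus the distance likelihood, so the optimum imputation problem of [1] reads as follows.

**Problem 1.** *Given $r$, its models, $t_0$, the candidates and $\kappa\le n$, find an imputation of minimum loss, denoted $\mathrm{OPT}$.*

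An algorithm has *ratio* $\rho$ if its output has loss at most $\rho\cdot\mathrm{OPT}$. With any finite ratio, it must find an imputation of zero loss whenever one exists.

### 3.2 Hardness Analysis

Consider a $u$-partite graph with $N$ vertices per part. *$u$-Clique* asks whether it contains a clique on $u$ vertices. *Min-Weight $u$-Clique* asks for the lightest such clique, given polynomially bounded nonnegative integer edge weights. A time bound for the weighted problem must hold for every fixed polynomial bound on the weights.

We refer to three hypotheses about randomized algorithms. Each is asserted for every $\delta>0$, and the first two for every $u\ge3$.

- *Min-weight clique hypothesis* (see [2]): Min-Weight $u$-Clique has no $O(N^{u-\delta})$ algorithm.
- *Clique hypothesis* (see [3]): $u$-Clique has no $O(N^{\omega u/3-\delta})$ algorithm.
- *SETH* [4]: for some $k$, $k$-SAT on $N$ variables has no $O(2^{(1-\delta)N})$ algorithm.

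All proofs are in Appendix A.

**Theorem 1.** *Let $u\ge3$, $\kappa=\binom u2$ and $a\ge1$. Restrict Problem 1 to $m\le u+1$ attributes, with all tuples sharing the same linear models and one variance.*

*(a) An exact $O(n^a)$ algorithm yields an $O(N^{2a})$ algorithm for Min-Weight $u$-Clique.*

*(b) An $O(n^a)$ algorithm with finite ratio yields an $O(N^{2a})$ algorithm for $u$-Clique.*

The respective hypotheses therefore force $a\ge u/2$ and $a\ge\omega u/6$. The instances in (a) have only $\Theta(\sqrt n)$ candidates per attribute. Section 4 shows that larger candidate sets cost essentially nothing more.

That saving depends on the type of the attributes. For strings, [1] uses the metric $2d/(|x|+|y|+d)$, where $d$ may be the edit distance between $x$ and $y$.

**Proposition 2.** *Assume SETH. Let the incomplete attributes hold strings of length $\Lambda$ under this metric, with every candidate occurring in $r$. For all $u\ge2$, $\delta>0$ and $b\ge0$, there is a constant $\kappa$ for which no algorithm with finite ratio runs in time $O(n^{u-\delta}\Lambda^b)$.*

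## 4 EXACT IMPUTATION

### 4.1 Sparse Queries

A *sparse query* over a commutative semiring has $u$ variables with domains of size $O(n)$, and a constant number of factors. Each factor is a function of some of the variables, given by a list of its $O(n)$ nonzero entries. The *value* of the query is the sum, over all assignments, of the product of the factors.

A *$k$-clique sum of size $M$* is an expression

$$\sum_{y_1,\dots,y_k\in[M]}\ \prod_{i<j}G_{ij}(y_i,y_j).$$

It is $k$-Clique over the Boolean semiring, and Min-Weight $k$-Clique over $(\min,+)$. Over a ring, a 3-clique sum is the trace of a product of three matrices.

**Lemma 3.** *(a) A sparse query can be evaluated in $\tilde O(n^{\max\{1,u/2\}})$ operations.*

*(b) Fix $k\ge3$ and $2\le\lambda\le k$. If $k$-clique sums over the semiring take $O(M^\lambda)$ operations, then sparse queries take $\tilde O(n^{\theta u+C})$ operations, where*

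$$\theta=\max\Big\{\frac\lambda{2k},\frac13\Big\},\qquad C=(k-1)\Big(1+\frac\lambda{2k}\Big).$$

The factors may have any arity, and $C$ does not depend on $u$.

### 4.2 Constant $\kappa$

A sparse factor can require that an imputation *matches* a tuple on some attributes. The loss also depends on the mismatches. For constant $\kappa$, only constantly many mismatches matter, and they can be enforced at random.

**Theorem 4.** *For $u\ge2$ and constant $\kappa$, a randomized algorithm solves categorical imputation exactly in time $\tilde O(n^{u/2})$.*

### 4.3 Arbitrary $\kappa$

When $\kappa$ is part of the input, we use a different method. Call a candidate *heavy* if it occurs in more than $\sqrt n$ tuples, and *light* otherwise. Values of different attributes are regarded as distinct.

**Algorithm 1.**

1. For each attribute, throw its light candidates independently and uniformly into $B=\lceil2u^2\sqrt n\rceil$ buckets. Give each heavy candidate a bucket of its own.
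2. For each choice of one bucket per attribute:
   - Form a graph on the light values in the chosen buckets, joining two values if some tuple contains both.
   - Call an imputation from these buckets *closed* if its light values form a union of connected components.
   - Find the best closed imputation by dynamic programming (Section A.5).
3. Return the best imputation found.

**Theorem 5.** *For every $\kappa\le n$, Algorithm 1 takes expected time $\tilde O(n^{u/2+1})$ and returns an optimal categorical imputation with probability at least $1/2$.*

Stopping slow runs and repeating $O(\log n)$ times gives the same bound in the worst case, with high success probability.

## 5 APPROXIMATION WITH JOINT ATTRIBUTES

### 5.1 Bounded Losses

In the *$D$-bounded problem*, the table consists of nonnegative integers. The task is to find an optimal imputation if $\mathrm{OPT}\le D$, and otherwise to report that $\mathrm{OPT}>D$.

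**Lemma 6.** *For $0<\varepsilon\le1$, ratio $1+\varepsilon$ is obtained by solving $O(\log n)$ bounded problems with $D\le\lceil\kappa^2/\varepsilon\rceil$.*

### 5.2 Approximation Algorithm

For an integer table, consider the polynomial

$$P(y,z)=\sum_v\prod_{i=1}^n\big(1+y\,z^{\ell_i(S_i(v))}\big).\tag{1}$$

Its coefficient of $y^\kappa z^s$ counts the pairs consisting of an imputation and a set of $\kappa$ tuples with total loss $s$. The least $s$ with a nonzero coefficient is $\mathrm{OPT}$. After truncation, $P$ is a sum of constantly many sparse queries, however large $\kappa$ is.

**Theorem 7.** *For every $\kappa\le n$ and $0<\varepsilon\le1$, a deterministic algorithm achieves ratio $1+\varepsilon$ for categorical imputation in time $\tilde O(\kappa^4\varepsilon^{-1}n^{\omega u/6+3})$.*

Under the clique hypothesis, ratio $1+\varepsilon$ and an arbitrary finite ratio thus have the same exponent, up to an additive constant independent of $u$.

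### 5.3 Performance Analysis

For constant $\kappa$, the comparison with cliques can be stated without any hypothesis. The *exponent* of a problem is the infimum of the exponents of its randomized algorithms. By convention it is at least 1 for imputation and at least 2 for cliques.

Let $e(k)$ be the exponent of Min-Weight $k$-Clique, and let $\mu=\inf_{k\ge3}e(k)/k$. Let $E(u)$ be the supremum, over constants $\kappa$, of the exponent of exact categorical imputation with polynomially bounded integer losses.

**Theorem 8.** *As $u\to\infty$,*

$$\frac\mu2\ \le\ \frac{E(u)}u\ \le\ \max\Big\{\frac\mu2,\frac13\Big\}+o(1).$$

*In particular, $E(u)/u\to\mu/2$ if $\mu\ge2/3$. For each fixed $0<\varepsilon\le1$, the same statements hold with $k$-Clique in place of Min-Weight $k$-Clique and ratio $1+\varepsilon$ in place of exactness.*

## 6 RELATED WORK

*Imputation.* The objective, its NP-hardness and the attribute-wise algorithm are due to Song and Sun [1]. We know of no earlier exact algorithm for this objective that lowers the exponent per attribute, and no earlier tight bound on that exponent.

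*Clique-based hardness.* Encoding edges as records is a standard device. Backurs, Dikkala and Tzamos [2] derive tight bounds for weighted rectangle problems from weighted cliques. Boucher, Lo and Lokshtanov [5] reduce cliques to consensus strings with outliers. Theorem 1 follows this line. Proposition 2 uses the split-and-list idea of Williams [6].

*Sparse optimization.* The closest algorithmic work is by Fischer, Künnemann and Redzic [7], who give conditionally tight bounds for maximum $k$-coverage. For bounded element frequency, their bounds already exhibit the exponent $\omega k/6$. Fritsch et al. [8] study independent sets in sparse hypergraphs and related Boolean constraints. Theorems 5 and 7 allow each tuple its own arbitrary function of the match set, and also handle the selection of the best $\kappa$ tuples.

*Query evaluation.* Lemma 3(a) can also be derived from the width bounds of Abo Khamis, Ngo and Rudra [9]. Abo Khamis, Hu and Suciu [10] give query-specific exponents using matrix multiplication. To our knowledge, the uniform reduction to cliques in Lemma 3(b) is new.

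*Techniques.* We use heavy and light values [11], crown decompositions [12], grouping of variables into clique parts [13, 6], color-coding [14] as applied to query inequalities [15], and random separation [16]. Inclusion–exclusion for negated constraints and the encoding of weights as exponents are standard.

## 7 CONCLUSIONS

Joint imputation of categorical attributes does not require enumerating all combinations. Up to an additive constant in the exponent, each attribute costs $n^{1/2}$ for the optimum and $n^{\omega/6}$ for a near-optimum. Both rates are best possible under the respective clique hypotheses.

These are worst-case asymptotic results. The hidden constants grow quickly with $u$, and the lower bounds take the models as input, as the problem statement in [1] does. Additional incomplete attributes of numerical type are covered only by enumerating their candidates. It remains open whether the extra factor $n$ in Theorem 5 is necessary.

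## A PROOFS

### A.1 Proof of Theorem 1

Let the parts of the graph be $V_1,\dots,V_u$. Create $u$ incomplete attributes, where the $q$-th has candidate set $V_q$. For each edge, create a tuple that holds its two endpoints on their attributes and $\bot$ on the others. Then $n\le\kappa N^2$.

Every imputation $v$ has $|S_i(v)|\le2$, with equality exactly when $v$ contains the edge of $t_i$. It contains at most $\kappa=\binom u2$ edges, with equality exactly when it is a clique.

**(a)** Give each missing edge a weight larger than $\kappa$ times the maximum weight. We may thus assume that the graph is complete $u$-partite, with weights in $[0,W]$ for an integer $1\le W\le N^{O(1)}$. Put $\eta=1/(2\kappa W^2)$.

Add a complete numerical attribute with domain $[0,1]$. Its value is 0 in $t_0$, and $\frac12+\eta w_i$ in the tuple of an edge with weight $w_i$. Let every model predict distance 0, with $2\sigma^2=\eta^2$. Then

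$$\eta^2\ell_i(S)=u-|S|+\big(\tfrac12+\eta w_i\big)^2.$$

All losses are polynomially bounded integers, and the square lies in $[\frac14,1]$.

The right side is at most $u-1$ for an edge contained in $v$, and at least $u-\frac34$ for every other edge. So the contained edges supply the $\kappa$ smallest losses. Summing over them gives

$$\eta^2\,\mathrm{loss}(v)=\kappa\big(u-\tfrac74\big)+\eta\sum w_i+\eta^2\sum w_i^2.$$

The last term lies in $[0,\eta/2]$. Since weights are integers, an optimal imputation is a lightest clique.

**(b)** If $n<\kappa$, there is no clique. Otherwise, let every model for $A_p$ predict

$$\Delta_p=(u-2)-\sum_{q\ne p}\Delta_q,$$

with $2\sigma^2=1$. Then $\ell_i(S)=u(2-|S|)^2$. Hence $\mathrm{loss}(v)=0$ exactly when $v$ is a clique, and an algorithm with finite ratio finds a clique if one exists. ∎

### A.2 Proof of Proposition 2

We may assume $\delta\le1/2$. By SETH, choose $k$ such that $k$-SAT has no $O(2^{(1-\delta/(2u))N})$ algorithm. Fix an integer $s\ge\max\{uk,\,2bk/\delta\}$.

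After padding, split the $N$ variables into $u$ equal parts, and each part into $s$ equal blocks. Let $\mathcal B$ be the family of $k$-subsets of $[s]$, and put

$$K=2^{kN/(us)},\qquad\Lambda=|\mathcal B|K,\qquad\kappa=|\mathcal B|^u.$$

*Candidates.* For an assignment $x$ to one part and for $B\in\mathcal B$, let $x_B\in\{0,\dots,K-1\}$ encode $x$ on the blocks in $B$. Use the alphabet $\mathcal B\cup\{\#\}$. The candidate for $x$ is the concatenation, over $B\in\mathcal B$, of the strings $B^{x_B}\#^{K-x_B}$.

Its edit distance to the constant string $B^\Lambda$ is $\Lambda-x_B$. Indeed, this many substitutions suffice, and one edit adds at most one letter $B$. Both strings have length $\Lambda$, so their normalized distance is an injective function $\psi(x_B)$.

*Tuples.* Consider each $(B_1,\dots,B_u)\in\mathcal B^u$, and each assignment $(a_1,\dots,a_u)$ to the selected blocks that satisfies all clauses lying within them. Create a copy of the tuple $(B_1^\Lambda,\dots,B_u^\Lambda)$ whose $q$-th model predicts the constant $\psi(a_q)$.

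For each candidate string, also add a tuple that holds it on every attribute. Its models predict distance 2, so its loss is never zero. All variances are equal.

*Correctness.* For each $(B_1,\dots,B_u)$, an imputation has zero loss on at most one tuple. It has zero loss on one exactly when it satisfies the clauses within these blocks. Every clause lies within some such choice of blocks. Hence the imputations of zero loss are the satisfying assignments.

*Time.* We have $n\le2^{N/u}+\kappa K^u=O(2^{N/u})$. The construction takes time $n\Lambda N^{O(1)}\le2^{3N/4}N^{O(1)}$. The assumed algorithm takes time

$$O\big(2^{N(1-\delta/u+bk/(us))}\big)=O\big(2^{(1-\delta/(2u))N}\big).$$

This contradicts the choice of $k$. ∎

### A.3 Proof of Lemma 3

We prove both parts by induction on $u$. The case $u=0$ is trivial.

**Step 1: factors of arity at least three.** Suppose that such a factor exists. If it involves all variables, scan its entries and look up the other factors, in $\tilde O(n)$ operations.

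Otherwise $u\ge4$. Substitute each of its $O(n)$ entries into the query, and recurse on at most $u-3$ variables. The bounds follow from

$$1+\max\{1,(u-3)/2\}\le u/2\qquad\text{and}\qquad1+\theta(u-3)\le\theta u.$$

From now on, all factors have arity at most two.

**Step 2: decomposing the variables.** Call a value *heavy* if it appears in more than $\sqrt n$ entries of some binary factor, and *light* otherwise. Each variable has $O(\sqrt n)$ heavy values. Split the sum into $2^u$ parts, in each of which every variable ranges only over heavy values or only over light ones. Fix one part.

Two variables are *neighbors* if they share a factor. The light variables that have a light neighbor induce a graph without isolated vertices. A minimal edge cover partitions them into stars, each with at least one leaf.

Let $Z$ be the set of remaining light variables. All their neighbors are heavy. Write $\Gamma(Y)$ for the neighborhood of $Y\subseteq Z$. Choose $Z_0\subseteq Z$ to maximize $|Z_0|-|\Gamma(Z_0)|$, taking $Z_0=\emptyset$ if the maximum is zero. Put $H=\Gamma(Z_0)$.

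By maximality, every $Y\subseteq Z\setminus Z_0$ satisfies $|\Gamma(Y)\setminus H|\ge|Y|$. Hall's theorem therefore matches $Z\setminus Z_0$ into the heavy variables outside $H$. Regard each matched pair as a star centered at its light variable.

Let $w=u-|Z_0|-|H|$. The $w$ variables outside $Z_0\cup H$ are now partitioned into *pieces*: stars with light centers, and single heavy variables.

For a piece with $j$ variables, we can list $O(n^{j/2})$ distinct assignments outside which the product is zero. This is clear for a heavy variable. For a star, there are $O(n)$ choices for the center together with its first leaf. Since the center is light, each further leaf has at most $\sqrt n$ choices.

**Step 3: removing $Z_0\cup H$.** Enumerate the $O(n^{|H|/2})$ assignments to $H$. After substitution, the variables of $Z_0$ occur only in unary factors. Substituting and summing these variables out takes $\tilde O(n)$ operations. It remains to sum over the pieces.

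**Part (a).** Enumerate the product of their lists. The total cost is

$$\tilde O\big(n^{|H|/2}(n+n^{w/2})\big).$$

We have $|H|+w\le u$. If $H\ne\emptyset$, then $|Z_0|>|H|\ge1$, so also $|H|+2\le u$. The bound follows.

**Part (b).** If $w=0$, nothing remains to be summed. Otherwise, order the $w$ variables so that each piece is consecutive. Cut the order into $k$ intervals of at most $\lceil w/k\rceil$ variables.

At most $k-1$ stars are cut. Enumerate the values of their centers, in $O(n^{k-1})$ ways. Each leaf of these stars then has at most $\sqrt n$ choices. So each interval has a list of at most $M=\Theta(n^{\lceil w/k\rceil/2})$ assignments.

Every remaining factor involves at most two intervals. Multiply it into one matrix $G_{ij}$ whose two intervals contain its variables, and pad the matrices with zeros to size $M$. The remaining sum is now a $k$-clique sum, built in $\tilde O(M^2)$ operations.

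The cost for each assignment to $H$ is therefore

$$\tilde O(n^{k-1}M^\lambda)\le\tilde O\big(n^{\lambda w/(2k)+C}\big).$$

Finally, $|H|\le|Z_0|$ gives $|H|/2\le(u-w)/4\le\theta(u-w)$. The total is $\tilde O(n^{\theta u+C})$. ∎

### A.4 Proof of Theorem 4

Give each tuple a uniformly random color in $[\kappa]$, and mark each candidate with probability $1/2$, all independently. Let $M_i\subseteq U$ be the set of attributes on which $t_i$ holds a marked candidate. If $v$ uses only marked candidates and agrees with $t_i$ on $M_i$, then $S_i(v)=M_i$.

For each of the constantly many sequences $T_1,\dots,T_\kappa\subseteq U$, form a sparse $(\min,+)$ query. Its domains are the marked candidates. Its factors, one for each color $g$, are

$$f_g(x)=\min\{\ell_i(T_g):\ t_i\text{ has color }g,\ M_i=T_g,\ t_i[T_g]=x\}.$$

An empty minimum is $\infty$, the zero of the semiring.

If $\sum_gf_g(v[T_g])$ is finite, it is the total loss of $v$ on $\kappa$ distinct tuples. It is therefore at least $\mathrm{loss}(v)$.

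Now fix an optimum $v^*$ and its $\kappa$ best tuples. With probability at least $2^{-u(\kappa+1)}\kappa^{-\kappa}$, the following all hold:

- These tuples have distinct colors.
- All values of $v^*$ are marked.
- Every value of these tuples on $U$ that differs from $v^*$ is unmarked.

In this event, take $T_g$ to be the match set of $v^*$ with its tuple of color $g$. The resulting query has value $\mathrm{OPT}$.

Evaluate all queries by Lemma 3(a). Recover a minimizer by repeatedly halving the domains, using $O(\log n)$ further evaluations. Repeat the experiment $O(\log n)$ times and return the best result. ∎

### A.5 Proof of Theorem 5

*Success probability.* Fix an optimum $v^*$, and consider the choice of buckets that contains it. Its light values occur in at most $u\sqrt n$ tuples, so they co-occur with at most $u^2\sqrt n$ light candidates outside $v^*$.

Each of these candidates lands in the chosen bucket of its attribute with probability at most $1/B$. With probability at least $1/2$ none does, and then $v^*$ is closed.

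*Dynamic program.* Fix a choice of buckets. The heavy values are determined. Let $J$ be the set of attributes with light buckets.

The *group* of a component is the set of tuples containing one of its values. Groups are disjoint, because values in a common tuple are adjacent. Call the tuples in no group *leftover*.

A closed imputation is a selection of components, each with at most one value per attribute, whose attribute sets partition $J$. The match set of a tuple in a group depends only on whether its own component is selected. The match set of a leftover tuple is fixed.

For each group, each status (selected or not) and each $j$, compute the sum of its $j$ smallest losses. Do the same for the leftover tuples. Building the groups and these sums takes $O(n\log n)$ time.

Process the components in turn. For each $J'\subseteq J$ and each $j$, store the least total loss of $j$ tuples from the processed groups, subject to the selected components partitioning $J'$. A transition chooses the status of the next component and the number of tuples taken from its group.

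At the end, take $J'=J$, add the $\kappa-j$ smallest leftover losses, and minimize over feasible $j$. This minimizes over all closed imputations and all sets of $\kappa$ tuples, as required.

*Running time.* Let $X$ be the total size of the groups. There are at most $X+u$ components, since at most one candidate per attribute is absent from $r$. A group of size $g$ costs $O((g+1)(X+1))$. So the dynamic program costs $O((X+1)^2)$.

For $q\in J$, let $X_q$ count the tuples whose value on $q$ lies in the chosen bucket. Then $X\le\sum_qX_q$. The frequencies $f_x$ of the light candidates of $q$ satisfy $f_x\le\sqrt n$ and $\sum_xf_x\le n$. By independence,

$$\mathbb E X_q^2\le\Big(\frac nB\Big)^2+\frac1B\sum_xf_x^2\le2n.$$

Hence $\mathbb EX^2=O(n)$. Each of the at most $(B+\sqrt n)^u=O(n^{u/2})$ choices of buckets takes expected time $O(n\log n)$. ∎

### A.6 Proof of Lemma 6

Let $b$ be the least table entry such that some imputation has $\kappa$ losses that are each at most $b$. To test a value of $b$, replace the entries at most $b$ by 0 and the others by 1, and solve the 0-bounded problem. Binary search finds $b$ with $O(\log n)$ tests.

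We have $b\le\mathrm{OPT}\le\kappa b$. If $b=0$, the test has already found an optimum.

Otherwise, put $\tau=\varepsilon b/\kappa$ and replace each entry $\ell$ by $\lfloor\ell/\tau\rfloor$. The new optimum is at most $\mathrm{OPT}/\tau\le\kappa^2/\varepsilon$. An imputation attaining it has original loss at most

$$\mathrm{OPT}+\kappa\tau\le(1+\varepsilon)\,\mathrm{OPT}.\qquad∎$$

### A.7 Proof of Theorem 7

By Lemma 6, it suffices to solve the $D$-bounded problem for $D=\lceil\kappa^2/\varepsilon\rceil$. Put $Q=(n+1)^{u+\kappa}$, and work in the ring

$$\mathcal R=(\mathbb Z/Q\mathbb Z)[y,z]\big/(y^{\kappa+1},z^{D+1}).$$

A coefficient of $y^\kappa z^s$ in (1) is at most $(n+1)^un^\kappa<Q$. So the image of $P$ in $\mathcal R$ determines these coefficients for all $s\le D$.

*Factoring.* Since $y$ is nilpotent, $g_i(S)=1+yz^{\ell_i(S)}$ is invertible in $\mathcal R$. For $T\subseteq U$, define

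$$\hat g_i(T)=\prod_{S\subseteq T}g_i(S)^{(-1)^{|T\setminus S|}},\qquad f_T(x)=\Big(\prod_{i:\ t_i[T]=x}\hat g_i(T)\Big)-1.$$

The function $f_T$ vanishes unless $x$ is the projection of a tuple. It therefore has at most $n$ nonzero entries, computable with $\tilde O(n)$ ring operations.

Möbius inversion in the group of units gives $g_i(S)=\prod_{T\subseteq S}\hat g_i(T)$. Moreover, $T\subseteq S_i(v)$ holds exactly when $t_i[T]=v[T]$. Therefore

$$P=\sum_v\prod_{T\subseteq U}\big(1+f_T(v[T])\big)=\sum_{\mathcal H\subseteq2^U}\ \sum_v\ \prod_{T\in\mathcal H}f_T(v[T]).$$

The right side is a sum of $2^{2^u}$ sparse queries over $\mathcal R$.

*Evaluation.* An element of $\mathcal R$ has $O(\kappa D)$ coefficients of $O(\kappa\log n)$ bits. By packing polynomials into integers, a ring operation takes time $\tilde O(\kappa^2D)$. The same packing reduces matrix products over $\mathcal R$ to integer matrix products. Thus, for every $\lambda>\omega$, a 3-clique sum costs as much as $O(M^\lambda)$ ring operations.

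Apply Lemma 3(b) with $k=3$. It gives the exponent $\lambda u/6+2+\lambda/3$. Since $\omega<3$, this is at most $\omega u/6+3$ when $\lambda$ is close enough to $\omega$.

We obtain $\mathrm{OPT}$ whenever it is at most $D$. Halving the candidate sets recovers a minimizer with $O(\log n)$ further evaluations. The total time is $\tilde O(\kappa^2D\,n^{\omega u/6+3})$. ∎

### A.8 Proof of Theorem 8

The instances in Theorem 1 have polynomially bounded integer losses. Hence $E(u)\ge e(u)/2\ge\mu u/2$ in both versions.

For the upper bound, fix $\delta>0$. Choose $k\ge3$ and $\lambda\in[2,k]$ such that $\lambda/k\le\mu+\delta$ and the relevant $k$-clique problem takes time $O(M^\lambda)$. Repetition makes its error probability negligible at logarithmic cost.

For exact imputation, evaluate the queries of Section A.4 by Lemma 3(b). The resulting clique instances have $M=\Omega(\sqrt n)$ vertices per part, so their finite weights are polynomial in $M$. An infinite weight denotes a missing edge.

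For approximation, Lemma 6 leaves bounded problems with constant $D$. Consider a query of Section A.4 and an integer $0\le s\le D$. Its value is at most $s$ exactly when some assignment satisfies $f_g\le s_g$ for all $g$, for some nonnegative integers with $s_1+\dots+s_\kappa=s$. There are constantly many such sequences. Each gives a Boolean sparse query, to which Lemma 3(b) applies.

In both versions,

$$E(u)\le\max\{(\mu+\delta)/2,\ 1/3\}\,u+C,$$

where $C$ depends only on $k$ and $\lambda$. Divide by $u$, let $u\to\infty$, and then let $\delta\to0$. ∎
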